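# Latch-PG-LQR: Safe Model-Free Linear Quadratic Regulation with Active Hard Constraints, No Bias Floor, and Õ(1/ε) Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods solve the linear quadratic regulator (LQR) without a model, but much less is known once hard constraints bind. The Safe-PG-LQR method of Sharma, Suttle and Sivaranjani never violates its constraints. However, its guarantee needs $\tilde O(\epsilon^{-3})$ rollouts, contains an additive bias floor, and assumes that the optimum lies in the interior of the safe class. We remove these three limitations for jointly convex state–input constraints, given one strictly safe gain. Our method passes a history-dependent policy through a *latched wrapper*, whose scaling factor can only decrease during an episode. This yields a gradient dominance inequality with no additive term and reduces safe control to online least squares. The resulting polynomial-time, model-free algorithm has zero violations and comes within $\epsilon$ of the best safe linear gain after $\tilde O(1/\epsilon)$ rollouts, with or without discounting. The discounted result permits process noise, and there we prove the rate optimal up to logarithms. A computationally expensive variant attains the same rate against all safe nonlinear controllers.

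## 1 Introduction

LQR is the standard test case for the theory of policy optimization in continuous control [2]. Applications add actuator limits and barrier conditions that must hold at every step, including during learning. Sharma, Suttle and Sivaranjani [1] enforce such constraints by truncating a Gaussian policy. Their main results (Theorems 3.6 and 4.5 of [1]) state that $O(\epsilon^{-3}\log\frac1\epsilon)$ rollouts give expected cost at most
$$J_\mu^{H^*}+\beta^H+\beta^*+\epsilon .$$
Here $J_\mu^{H^*}$ is the cost of the best gain in their safe class, and the floor $\beta^H+\beta^*$ does not decrease with more data. Their analysis assumes an unbiased gradient estimator and iterates that remain in the class. It also assumes that the initial sublevel set lies in the interior of the class [1, Lemma 7.19], which excludes an optimum on its boundary.

**Main Contributions.** We treat jointly convex constraints in any dimension, whether or not they are active.

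- **Latched wrappers.** We introduce a causal safety mechanism under which gradient dominance holds along every trajectory, with no bias term (Theorem 3.1).
- **Reduction to regression.** The excess cost is bounded by the regret of online least-squares problems with observable, bounded targets (Theorem 3.2).
- **Floor-free convergence.** Our main results, Theorems 3.3 and 4.1, give cost at most $J_\mu^{H^*}+\epsilon$ from $\tilde O(1/\epsilon)$ rollouts. The algorithm also competes with time-varying and dynamic linear controllers. We construct the gradient estimator, and no initial state has to be reproduced.
- **Nonlinear comparators.** A variant reaches the optimum over all safe controllers with $\tilde O(1/\epsilon)$ rollouts (Theorems 3.4 and 4.2). It enumerates candidate models, so this result concerns sample complexity only.
- **Limits.** With process noise, $\Omega(1/\epsilon)$ transitions are necessary (Theorem 4.3). Without joint convexity, removing the floor is NP-hard in general (Proposition 3.5).

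**Related Work. (i) Unconstrained policy optimization.** Following [2, 3], the rate $\tilde O(1/\epsilon)$ was obtained for unconstrained LQR in [4, 5, 6]. Logarithmic rates are known for noiseless systems when an initial state can be reused [7]. Without noise, finitely many transitions also identify the system exactly, as noted in [6]. Our undiscounted results, like those of [1], should therefore be read as statements about policy gradient methods.

**(ii) Learning under hard constraints.** The closest work is [1], which builds on [9]. Rodriguez-Gil and Uribe [8] handle active constraints and reach the exact optimum for scalar noiseless systems with homogeneous constraints. Their model-free guarantee is almost-sure convergence. Model-based methods appear in [10, 11, 12]. They must also learn which inputs are safe, whereas we follow [1] and take the constraint function as known.

**(iii) Techniques we build on.** Convexity in disturbance-feedback parameters is classical [13, 14] and gives fast rates for strongly convex costs [15]. Such policies need a model to recover the disturbances, or a surrogate for them [16]. We regress on past states and inputs and do not differentiate through them, as in pseudo-linear adaptive filtering [20]. Scaling a command toward a safe one is the idea of reference governors [17], combined with online optimization in [26]. Adding a normal vector to a gradient to account for a projection comes from [18]. Estimating an adjoint from one random experiment is used in learning control [19]. Our regression rule is that of [21, 22]. The nonlinear variant uses gradient steps over non-anticipative policies, as in [23], with the step sizes of [24]. To our knowledge, the inequality for latched wrappers and the resulting guarantees are new.

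## 2 Problem Formulation

This section states the problem, defines the wrapper and the policy features, and constructs a gradient estimator from safe rollouts.

### 2.1 LQR with Convex Hard Constraints

Let $z_t=(x_t,u_t)\in\mathbb R^{n+m}$ and $\ell(x,u)=x^\top Qx+u^\top Ru$ with $Q,R\succ0$. For $\gamma\in(0,1]$, consider
$$\text{minimize } J(\pi)=\mathbb E\sum_{t\ge0}\gamma^t\ell(z_t)\quad\text{subject to}\quad x_{t+1}=Ax_t+Bu_t+w_t,\quad G(z_t)\le0. \tag{1}$$
The learner observes the state and knows $Q,R,G$, but not $A,B$. The exogenous sequence $\omega=(\omega_0,\omega_1,\dots):=(x_0,w_0,w_1,\dots)$ is drawn independently for each rollout from an unknown law, with $x_0\in\mathcal X$ and $w_t\in\mathcal W$. The setting of [1] is $\mathcal W=\{0\}$.

Write $H(x)=\{u:G(x,u)\le0\}$ and $A_K=A+BK$. A causal, possibly randomized controller is *safe* if it satisfies the constraints almost surely. Let $J^*$ be the infimum of $J$ over safe controllers. Let $\mathcal K_H$ be the set of gains $K$ with $\sqrt\gamma\rho(A_K)<1$ for which $u=Kx$ is safe.

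**Assumption 2.1 (Convexity).** $G:\mathbb R^{n+m}\to\mathbb R$ is convex and 1-Lipschitz.

**Assumption 2.2 (Operating Domain).** There is a known $D$ such that, for all $x\in\mathcal X$, $u\in H(x)$ and $w\in\mathcal W$, we have $\|(x,u)\|\le D$ and $Ax+Bu+w\in\mathcal X$.

**Assumption 2.3 (Initial Gain).** We know $K_0$ and $r>0$ with $G(x,K_0x)\le-r$ for all $x\in\mathcal X$. If $\gamma=1$, then also $\rho(A_{K_0})<1$.

These assumptions hold throughout, except in Proposition 3.5.

*Remark 2.4.* Several Lipschitz convex constraints can be merged by rescaling and taking their maximum. Assumption 2.1 is stronger than the convexity of each $H(x)$ assumed in [1]. We also ask explicitly for $Q\succ0$, a bounded domain and a uniform margin. In exchange, we need none of Assumptions 2.4–2.6 and 3.5 of [1], no interiority, no condition on the iterates, and no lower bound on $\mathbb E x_0x_0^\top$.

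The gains admitted in [1] belong to $\mathcal K_H$. Indeed, there $Kx$ is the mean of a law whose support is the convex set $H(x)$, so by induction the trajectory of $u=Kx$ is reachable and safe. A guarantee against each $K\in\mathcal K_H$ thus includes one against $J_\mu^{H^*}$.

Fix a control horizon $N$ and a rollout length $M\ge N$. We use the known constants
$$q=\max(\|Q\|,\|R\|),\qquad \mu=\frac{\min(\sigma_{\min}(Q),\sigma_{\min}(R))}{1+\|K_0\|^2},\qquad S=\sum_{t<M}\gamma^t,$$
$$\lambda=\frac{SqD^2}{r},\qquad \bar c=D\sqrt{q/\mu},\qquad Y=\frac{3mqS^2D^3}{\mu r^2}.$$
By Cauchy–Schwarz,
$$\ell(x,u)\ge\mu\|u-K_0x\|^2\quad\text{for all }x,u. \tag{2}$$

### 2.2 Latched Wrappers for Safe Policies

A *plan* is a vector $c=(c_0,\dots,c_{N-1})\in\mathbb R^{mN}$, extended by $c_t=0$ for $t\ge N$. Put $\|c\|_\gamma^2=\sum_t\gamma^t\|c_t\|^2$. The inputs $u_t=K_0x_t+c_t$ produce the trajectory
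$$z_t(c,\omega)=z_t(0,\omega)+(\Gamma c)_t,\qquad t<M,$$
where $\Gamma$ is an unknown block lower-triangular matrix. Define
$$C(c,\omega)=\sum_{t<M}\gamma^t\ell(z_t(c,\omega)),\qquad F(c,\omega)=C(c,\omega)+\lambda\sum_{t<M}\gamma^tG(z_t(c,\omega))_+ .$$
The two agree on safe plans. For a controller $\pi$, let $c^\pi$ consist of its first $N$ offsets $u^\pi_t-K_0x^\pi_t$. If $\pi$ is safe, so is $c^\pi$.

**The wrapper.** At time $t<N$ the policy proposes $v_t\in\mathbb R^m$. Starting from $\theta_{-1}=1$, the wrapper sets
$$\theta_t=\max\{\theta\in[0,\theta_{t-1}]:G(x_t,K_0x_t+\theta v_t)\le0\},\qquad c_t=\theta_tv_t,\qquad u_t=K_0x_t+c_t. \tag{3}$$
From time $N$ onward it applies $K_0$. The latch is the requirement $\theta_t\le\theta_{t-1}$. Let $\mathcal I=\{t<N:\theta_t<\theta_{t-1}\}$ be the set of intervention times. Assumption 2.3 and continuity give $\theta_t>0$ for all $t$, and $G(z_t)=0$ for $t\in\mathcal I$.

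**The features.** Proposals are computed from $\phi_t=(D,z_0,\dots,z_{t-1},x_t)$, which records the inputs actually applied. Call $\pi$ *affine* if each $c_t^\pi$ is a fixed affine function of $\omega_0,\dots,\omega_t$. This includes every time-varying or dynamic linear feedback. What such a controller would have done on its own trajectory is a linear function of our features.

**Proposition 2.5.** *For affine $\pi$ there are matrices $\Theta^\pi_t$ such that $c_t^\pi(\omega)=\Theta_t^\pi\phi_t$ along every trajectory driven by $\omega$, whatever its inputs. Put $\mathcal B_N(\pi)=\sum_{t<N}\gamma^t\|\Theta_t^\pi\|_F^2$. For $K\in\mathcal K_H$, with $\kappa_K=\sup_j\|(\sqrt\gamma A_K)^j\|$, the matrices can be chosen so that*
$$\mathcal B_N(K)\le N^2\|K-K_0\|_F^2\big(1+\kappa_K^2\|B\|^2(1+\|K\|^2)\big).$$

*Proof in Section 7.2.* The algorithm never needs to know $\Theta_t^\pi$.

### 2.3 Gradient Estimates from Safe Rollouts

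After a wrapped rollout, choose $\nu_t\in\partial G(z_t)$ for $t\in\mathcal I$, and put $\nu_t=0$ otherwise. Define
$$p_t=\gamma^t\big(\nabla\ell(z_t)+\lambda\nu_t\big)\quad(t<M),\qquad g=\Gamma^\top p. \tag{4}$$
To estimate $g$, run an independent *probe* rollout $z'_t=z_t(\xi,\omega')$, where $\xi_0,\dots,\xi_{N-1}$ are independent and uniform on the sphere of radius $r$. For $t<N$ set
$$\hat g_t=\frac m{r^2}\,\xi_t\sum_{s=t}^{M-1}\langle p_s,z'_s\rangle,\qquad y_t=c_t-\frac{\gamma^{-t}}{2\mu}\hat g_t. \tag{5}$$
As in REINFORCE, $\hat g_t$ is a perturbation multiplied by a cost-to-go, here for the linearized cost. The target $y_t$ is one gradient step from the applied offset.

**Proposition 2.6.** *Both rollouts are safe for every realization. Conditionally on everything that precedes the probe, $\mathbb E\hat g=g$. Moreover, $\|y_t\|\le Y$.*

*Proof in Section 7.2.*

## 3 Undiscounted Setting

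Sections 3.2 and 7.3 take $\gamma=1$, $\mathcal W=\{0\}$ and $M=2N$. We first give two structural results that hold for all $\gamma$ and $\mathcal W$.

### 3.1 Gradient Dominance and Reduction to Regression

**Theorem 3.1 (Exact Gradient Dominance).** *Fix $\omega$ and any proposals $v$, and let $c,g$ be given by (3) and (4). For every plan $f$,*
$$C(c,\omega)-F(f,\omega)\le\langle g,v-f\rangle-\mu\|c-f\|_\gamma^2. \tag{6}$$

*Proof in Section 7.2.* Convexity alone gives (6) with $c$ in place of $v$ in the inner product. The latch lets us pass to $v$, which is the quantity the learner controls.

For proposals $v_t=\Theta_t\phi_t$ and a safe affine $\pi$, Proposition 2.5 turns (6) into
$$\mathbb EC(c,\omega)-\mathbb EC(c^\pi,\omega)\le\sum_{t<N}\big\langle\mathbb E[g_t\phi_t^\top],\Theta_t-\Theta_t^\pi\big\rangle .$$
This plays the role of [1, Theorem 3.4], with no additive term. The direction $\mathbb E[g_t\phi_t^\top]$ is a semi-gradient, since it treats the features as fixed.

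Now repeat the two rollouts for rounds $k=1,\dots,T$, indexed by superscripts. Put $\bar C_T=\frac1T\sum_k\mathbb EC(c^k,\omega^k)$.

**Theorem 3.2 (Reduction).** *Let the proposals be bounded and causal. Let $f^k$ be bounded random plans determined by the randomness preceding the $k$-th probe, including $\omega^k$. Then*
$$T\bar C_T\le\sum_{k}\mathbb EF(f^k,\omega^k)+\mu\sum_{t<N}\gamma^t\,\mathbb E\sum_{k}\big(\|y_t^k-v_t^k\|^2-\|y_t^k-f_t^k\|^2\big).$$

*Proof in Section 7.2.*

### 3.2 Convergence and Sample Complexity

Algorithm 1 in Section 7.1 runs recursive least squares on the pairs $(\phi_t,y_t)$. Its output $\hat\pi$ is the wrapped policy of a uniformly chosen round. Define
$$\mathcal E_T(\pi)=\frac\mu T\Big[D^2\mathcal B_N(\pi)+(n+m)NSY^2\log(1+T)\Big].$$
Let $x^\top P_0x$ be the cost of $K_0$ from $x$. Put $\kappa=\|P_0\|/\sigma_{\min}(Q)$ and $\varrho=1-1/\kappa$.

**Theorem 3.3 (Floor-Free Convergence).** *Algorithm 1 and its output never violate the constraints. For every safe affine controller $\pi$,*
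$$\mathbb EJ(\hat\pi)\le J(\pi)+\mathcal E_T(\pi)+\|P_0\|\big(\mathbb E\|x_N^\pi\|^2+\kappa\varrho^ND^2\big). \tag{7}$$
*In particular, for each $K\in\mathcal K_H$, a suitable $N=O(\log\frac1\epsilon)$ gives $\mathbb EJ(\hat\pi)\le J(K)+\epsilon$ after $2T=O(\epsilon^{-1}\log^7\frac1\epsilon)$ rollouts.*

*Proof in Section 7.3.* The gain $K$ may lie on the boundary of $\mathcal K_H$.

When constraints bind, the optimal controller is generally nonlinear. Algorithm 2 changes only the regression rule and competes with it.

**Theorem 3.4 (All Safe Controllers).** *Suppose a bound $b\ge1$ on $\|[A\ B]\|$ is known. With a suitable $N=O(\log\frac1\epsilon)$, Algorithm 2 never violates the constraints and gives $\mathbb EJ(\hat\pi)\le J^*+\epsilon$ after $\tilde O(1/\epsilon)$ rollouts. The hidden factor is polynomial in $n,m,D,1/r,q,1/\mu,\kappa$ and logarithms.*

*Proof in Section 7.3.* The next result shows that Assumption 2.1 cannot simply be dropped from Theorem 3.3.

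**Proposition 3.5.** *Keep Assumption 2.2 and a known stabilizing $K_0$, but require only that each $H(x)$ be convex and contain the unit ball about $K_0x$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm, even given $A,B$, outputs a safe polynomial-time controller of expected cost at most $\inf_{K\in\mathcal K_H}J(K)+\frac14$ on all such instances.*

*Proof in Section 7.3.*

## 4 Discounted Setting

Now let $\gamma<1$ and $M=N$. We allow process noise, so the system can no longer be identified exactly in general.

### 4.1 Convergence and Sample Complexity

**Theorem 4.1.** *For any law of $\omega$, Algorithm 1 and its output never violate the constraints. For every safe affine $\pi$,*
$$\mathbb EJ(\hat\pi)\le J(\pi)+\mathcal E_T(\pi)+\frac{\gamma^NqD^2}{1-\gamma}.$$
*In particular, for each $K\in\mathcal K_H$, a suitable $N=O(\log\frac1\epsilon)$ gives $\mathbb EJ(\hat\pi)\le J(K)+\epsilon$ after $O(\epsilon^{-1}\log^2\frac1\epsilon)$ rollouts.*

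*Proof in Section 7.4.* The disturbances may be biased and correlated over time.

**Theorem 4.2.** *Suppose that $x_0,w_0,w_1,\dots$ are independent, with unknown laws, and that a bound $b\ge1$ on $\|[A\ B]\|$ is known. Then the conclusion of Theorem 3.4 holds, with $1/(1-\gamma)$ in place of $\kappa$.*

*Proof in Section 7.4.*

### 4.2 Optimality of the Rate

Rollouts have logarithmic length, so both theorems use $\tilde O(1/\epsilon)$ transitions. This is the familiar statistical limit for LQR with Gaussian noise (cf. [25]). A two-point argument shows that it persists under our assumptions.

**Theorem 4.3.** *For every $L\ge1$ there are two scalar systems satisfying the hypotheses of Theorem 4.2, with constants independent of $L$, for which the following holds. Any safe learner that observes at most $L$ transitions and outputs a safe $\hat\pi$ has, on one of the two systems,*
$$\mathbb EJ(\hat\pi)-\min_{K\in\mathcal K_H}J(K)\ge\frac1{12960\,L}.$$

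*Proof in Section 7.4.*

## 5 Worked Example

The battery model of [1] has $x_{t+1}=x_t+u_t$, $x_0\sim\mathrm{Unif}[-1,1]$, $\gamma=1$ and $Q=1$. Its constraints are $|u|\le\frac12$ and $(x+u)^2\le\frac14+\frac34x^2$, and the second is not jointly convex. We use the convex restriction
$$|u+x/4|\le1/4. \tag{8}$$
On $\mathcal X=[-1,1]$, (8) implies $|u|\le\frac12$ and $(x+u)^2\le(\frac14+\frac34|x|)^2\le\frac14+\frac34x^2$. It admits every gain in $[-\frac12,0)$, hence every gain used in [1]. After normalizing $G$, our assumptions hold with $K_0=-\frac14$ and $r=1/\sqrt{17}$.

For $R=4$, as in [1], the Riccati gain is about $-0.39$ and is safe. Theorem 3.3 then gives convergence to the unconstrained optimal cost.

For $R=\frac49$, the Riccati solution is $\frac43$ and its gain $-\frac34$ is unsafe. Completing squares gives, for every controller of finite cost,
$$J(\pi)=\tfrac49+\tfrac{16}9\sum_t\mathbb E\big(u_t+\tfrac34x_t\big)^2 .$$
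For a gain $K$ the second term is $\frac{16}{27}(K+\frac34)^2/(1-(1+K)^2)$, which increases on $[-\frac12,0)$. The identity yields the following exact costs.

| Controller | Cost | Matched or beaten in the limit by |
|---|---|---|
| Best safe gain, $K=-\frac12$ | $80/162$ | Algorithm 1 |
| Gain $-\frac12$ at $t=0$, then $-\frac34$ | $78/162$ | Algorithm 1 |
| $-\frac34x$ clipped to (8) | $75/162$ | Algorithm 2 |

The last controller is optimal under (8), since it minimizes the $t=0$ term and makes all later terms zero. The best safe gain lies on the boundary, and Algorithm 1 eventually has expected cost strictly below that of every safe static gain.

## 6 Conclusion

A latched wrapper retains enough convexity to turn hard-constrained LQR into online regression. This removes the bias floor, allows active constraints, and lowers the rollout count from $\tilde O(\epsilon^{-3})$ to $\tilde O(\epsilon^{-1})$. Our guarantees hold in expectation for a randomly selected iterate, and the learned policy has memory. Constraints that are not jointly convex are covered only through convex restrictions such as (8). We have not optimized the polynomial factors.

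## 7 Appendix

We describe the algorithms, prove the results shared by both settings, and then treat each setting in turn.

### 7.1 Algorithms

**Algorithm 1 (Latch-PG-LQR).** Initialize $\Lambda_t=D^2I$ and $W_t=0$ for $t<N$. In each round $k=1,\dots,T$:

1. Run the wrapper (3) for $M$ steps, with proposals $v_t=W_t(\Lambda_t+\phi_t\phi_t^\top)^{-1}\phi_t$.
2. Run a probe and compute the targets $y_t$ from (4) and (5).
3. For each $t<N$, update $\Lambda_t\leftarrow\Lambda_t+\phi_t\phi_t^\top$ and $W_t\leftarrow W_t+y_t\phi_t^\top$.

Output the policy used in step 1 of a uniformly random round.

In terms of $\Theta_t=W_t\Lambda_t^{-1}$ and the updated $\Lambda_t$, step 3 reads
$$\Theta_t\leftarrow\Theta_t-\tfrac{\gamma^{-t}}{2\mu}\hat g_t\phi_t^\top\Lambda_t^{-1}+(c_t-\Theta_t\phi_t)\phi_t^\top\Lambda_t^{-1}.$$
This is a covariance-preconditioned semi-gradient step plus a pull toward the applied input. With rank-one inverse updates, a round takes $O(N^3(n+m)^2)$ arithmetic operations, $N$ scalar line searches, and at most $N$ subgradients of $G$.

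**Algorithm 2 (Aggregated Proposals).** The rollouts, targets and output rule are unchanged. Put
$$Z=D+\frac{2D\bar c}r,\qquad L_0=M\big((1+\|K_0\|)b\big)^M,\qquad \eta=\frac Z{2\sqrt nL_0T},\qquad \alpha=\frac1{4n^{3/2}ML_0T^3}.$$
Draw $U$ uniformly from $[0,\eta)^n$ once, and define the coordinatewise rounding $[x]=\eta\lfloor(x+U)/\eta\rfloor$. Let $\mathcal N$ be an $\alpha$-net of the operator-norm ball of radius $b$ in $\mathbb R^{n\times(n+m)}$, contained in that ball, with $|\mathcal N|\le(3b/\alpha)^{n(n+m)}$.

Each $\vartheta\in\mathcal N$ defines an expert as follows. Let $z^\vartheta$ and $F^\vartheta$ be $z$ and $F$ with $[A\ B]$ replaced by $\vartheta$. Fix a selection $\partial F^\vartheta$ of subgradients in the plan, with blocks $\partial_tF^\vartheta$.

- The expert keeps tables $f_t^k(h_0,\dots,h_t)\in\mathbb R^m$, indexed by lattice sequences, with $f^1=0$. For a full sequence $h$, let $f^k(h)$ be the plan with blocks $f_t^k(h_{0:t})$.
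- In the wrapped rollout of round $k$ it computes $o_0^k=[x_0]$ and $o_t^k=[x_t-\vartheta z_{t-1}]$, and predicts $f_t^k(o^k_{0:t})$.
- It then updates every entry. With $h'=(h_{0:t},o^k_{t+1:M-1})$ and $\Pi$ the projection onto the ball of radius $\bar c$,
$$f_t^{k+1}(h_{0:t})=\Pi\Big[f_t^k(h_{0:t})-\frac{d_t^k(h_{0:t})}{2\mu k}\Big],\qquad d_t^k(h_{0:t})=\gamma^{-t}\partial_tF^\vartheta(f^k(h'),h'). \tag{9}$$

Each entry can be evaluated by a finite recursion. The proposal $v_t^k$ is the weighted mean of the experts' predictions. An expert's weight is proportional to $\exp(-\mathcal L/(8Y^2))$, where $\mathcal L$ is its total squared error on $y_t^1,\dots,y_t^{k-1}$.

### 7.2 Shared Calculations and Helper Results

*Proof of Proposition 2.5.* On every trajectory, $\omega_0=x_0$ and $\omega_s=x_s-Ax_{s-1}-Bu_{s-1}$. Since $\phi_t$ has a constant coordinate, every affine function of $\omega_{0:t}$ is linear in $\phi_t$.

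For a gain $K$, the difference $e_t=x_t^K-x_t$ satisfies $e_0=0$ and $e_{t+1}=A_Ke_t+B(Kx_t-u_t)$. Hence
$$c_t^K=(K-K_0)\Big(x_t+\sum_{s<t}A_K^{t-1-s}B(Kx_s-u_s)\Big).$$
Sum the squared Frobenius norms of the coefficient blocks, using $\gamma^t\|A_K^j\|^2\le\kappa_K^2$ for $j\le t$. ∎

*Proof of Proposition 2.6.* For $x\in\mathcal X$ and $\|\xi\|\le r$, Assumptions 2.1 and 2.3 give $G(x,K_0x+\xi)\le0$. Safety of both rollouts follows by induction from this, (3) and Assumption 2.2. Taking $\pm\xi$ also shows $r\le D$.

The vector $\xi$ is independent of $(p,\omega')$, has mean zero, and has covariance $(r^2/m)I$. Therefore $\mathbb E\hat g_t=\sum_{s\ge t}\Gamma_{s,t}^\top p_s=g_t$.

Since $\lambda\ge qD$, we have $\|p_s\|\le\gamma^s(2qD+\lambda)\le3\lambda\gamma^s$. Thus $\|\hat g_t\|\le3m\lambda SD\gamma^t/r=\mu Y\gamma^t$. By (2), every safe offset has norm at most $\bar c\le qD/\mu\le Y/3$. So $\|y_t\|\le Y/3+Y/2\le Y$. ∎

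*Proof of Theorem 3.1.* Write $z_t=z_t(c,\omega)$.

**Step 1: convexity at the applied plan.** Let $\tilde z_t=z_t(f,\omega)$. Since $\ell$ is quadratic, (2) gives
$$\langle\nabla\ell(z_t),z_t-\tilde z_t\rangle=\ell(z_t)-\ell(\tilde z_t)+\ell(z_t-\tilde z_t)\ge\ell(z_t)-\ell(\tilde z_t)+\mu\|c_t-f_t\|^2 .$$
Also $\langle\nu_t,z_t-\tilde z_t\rangle\ge-G(\tilde z_t)_+$. This is trivial for $t\notin\mathcal I$, and follows from convexity and $G(z_t)=0$ for $t\in\mathcal I$. As $\langle g,c-f\rangle=\sum_t\langle p_t,z_t-\tilde z_t\rangle$, we obtain
$$\langle g,c-f\rangle\ge C(c,\omega)-F(f,\omega)+\mu\|c-f\|_\gamma^2 .$$
It remains to prove $\langle g,v-c\rangle\ge0$.

**Step 2: decomposing the correction.** Let $c^{[s]}=(c_0,\dots,c_{s-1},0,\dots,0)$ and $\delta_s=1/\theta_s-1/\theta_{s-1}$. Because of the latch, $\delta_s>0$ on $\mathcal I$ and $\delta_s=0$ elsewhere. Since $v_t-c_t=(1/\theta_t-1)c_t=\sum_{s\le t}\delta_sc_t$,
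$$v-c=\sum_{s\in\mathcal I}\delta_s\,(c-c^{[s]}).$$

**Step 3: each term has the right sign.** Fix $s\in\mathcal I$ and let $z^{[s]}_t=z_t(c^{[s]},\omega)$. This trajectory agrees with $z$ before time $s$ and follows $K_0$ from $x_s\in\mathcal X$ onward. So for $t\ge s$ we have $\|z_t^{[s]}\|\le D$ and $G(z_t^{[s]})\le-r$. For these $t$, convexity gives
$$\langle\nabla\ell(z_t),z_t-z_t^{[s]}\rangle\ge-qD^2,\qquad \langle\nu_t,z_t-z_t^{[s]}\rangle\ge r\,\mathbf 1\{t\in\mathcal I\}.$$
Hence $\langle g,c-c^{[s]}\rangle\ge\gamma^s(\lambda r-SqD^2)=0$. Summing with the weights $\delta_s$ finishes the proof. ∎

*Proof of Theorem 3.2.* Drop the index $k$. Expanding the squares with (5),
$$\mu\sum_t\gamma^t\big(\|y_t-v_t\|^2-\|y_t-f_t\|^2\big)=\mu\|c-v\|_\gamma^2-\mu\|c-f\|_\gamma^2+\langle\hat g,v-f\rangle .$$
Averaging over the probe replaces $\hat g$ by $g$. By (6), the result is at least $C(c,\omega)-F(f,\omega)$. Take expectations and sum over rounds. ∎

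The next lemma is the vector form of the bound in [21, 22]. We include its proof for completeness.

**Lemma 7.1.** *In Algorithm 1, for each $t<N$, every $\Theta$ and every realization,*
$$\sum_k\big(\|y_t^k-v_t^k\|^2-\|y_t^k-\Theta\phi_t^k\|^2\big)\le D^2\|\Theta\|_F^2+(n+m)NY^2\log(1+T).$$

*Proof.* Suppress $t$, and let $\Lambda^k,W^k$ be the matrices after round $k$. Put
$$\chi_k=\phi^{k\top}(\Lambda^k)^{-1}\phi^k<1,\qquad s_k=\operatorname{tr}\big(W^k(\Lambda^k)^{-1}W^{k\top}\big).$$
Expanding $W^k$ and applying the Sherman–Morrison formula gives
$$s_k=s_{k-1}-\frac{\|v^k\|^2}{1-\chi_k}+2\langle y^k,v^k\rangle+\chi_k\|y^k\|^2 .$$
Thus $\|y^k-v^k\|^2\le\|y^k\|^2-(s_k-s_{k-1})+Y^2\chi_k$. Sum over $k$ and use the ridge regression identity
$$\sum_k\|y^k\|^2-s_T=\min_\Theta\Big\{D^2\|\Theta\|_F^2+\sum_k\|y^k-\Theta\phi^k\|^2\Big\}.$$
Finally, $\chi_k\le-\log(1-\chi_k)=\log(\det\Lambda^k/\det\Lambda^{k-1})$. The dimension $d$ of $\phi$ satisfies $t+2\le d\le(n+m)N$, and $\|\phi^k\|^2\le(t+2)D^2$. By the AM–GM inequality, $\sum_k\chi_k\le d\log(1+T)$. ∎

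**Lemma 7.2.** *For Algorithm 1 and every safe affine $\pi$, $\bar C_T\le\mathbb EC(c^\pi,\omega)+\mathcal E_T(\pi)$.*

*Proof.* Apply Theorem 3.2 with $f^k=c^\pi(\omega^k)$. This plan is almost surely safe, so $F=C$ on it. By Proposition 2.5, $f_t^k=\Theta_t^\pi\phi_t^k$, and Lemma 7.1 bounds each regret term. ∎

**Lemma 7.3.** *Let the $\omega_t$ be independent and put $\Psi=4qZ^2+3\lambda Z$. For Algorithm 2 and every safe controller $\pi$,*
$$\bar C_T\le\mathbb EC(c^\pi,\omega)+\frac ST\Big[\mu Y^2\Big(8n(n+m)\log\frac{3b}\alpha+4\Big)+2\Psi+\frac{S^2\Psi^2}{4\mu\bar c^2}\log(eT)\Big].$$

*Proof.* Fix $\vartheta\in\mathcal N$ within $\alpha$ of $[A\ B]$, and write $\bar\omega=([\omega_t])_{t<M}$. Define the *ideal expert* to be expert $\vartheta$ fed with $\bar\omega^k$ in place of $o^k$. Below, $f^k$ denotes its tables.

**Step 1: model error.** If all $\|c_t\|\le r$, both $c$ and $-c$ are safe, so $\|(\Gamma c)_t\|\le D$. By linearity, $\|z_t(c,\omega)\|\le Z$ whenever all $\|c_t\|\le2\bar c$.

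For such a plan let $e_t=\|z_t^\vartheta(c,\bar\omega)-z_t(c,\omega)\|$ and $e_{-1}=0$. The dynamics give
$$e_t\le(1+\|K_0\|)(be_{t-1}+\alpha Z+\sqrt n\eta),$$
so $e_t\le L_0(\alpha Z+\sqrt n\eta)\le Z/T$ for $t<M$. On the ball of radius $2Z$, the function $\ell+\lambda G_+$ takes values in $[0,\Psi]$ and is $(\Psi/Z)$-Lipschitz. Therefore
$$|F^\vartheta(c,\bar\omega)-F(c,\omega)|\le S\Psi/T. \tag{10}$$
Now let all $\|c_t\|\le\bar c$. Moving block $t$ by a vector of length $\bar c$ affects only stages $t$ and later, so it raises $F^\vartheta$ by at most $\gamma^tS\Psi$. The subgradient inequality then gives
$$\|\partial_tF^\vartheta(c,\bar\omega)\|\le\gamma^tS\Psi/\bar c. \tag{11}$$

**Step 2: the ideal expert learns.** Condition on $U$. Then $\bar\omega$ has independent components with finite supports. Restrict the tables to these supports and define
$$\langle f,f'\rangle_*=\mathbb E\sum_t\gamma^t\langle f_t(\bar\omega_{0:t}),f'_t(\bar\omega_{0:t})\rangle,\qquad \Phi(f)=\mathbb EF^\vartheta(f(\bar\omega),\bar\omega).$$
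By independence, the spliced sequence $h'$ in (9) has the conditional law of $\bar\omega$ given $\bar\omega_{0:t}=h_{0:t}$. By (2), $F^\vartheta(\cdot,h)-\mu\|\cdot\|_\gamma^2$ is convex. So for any table $f$ with entries of norm at most $\bar c$,
$$\mathbb E\big[\langle d^k,f^k-f\rangle_*\mid f^k\big]=\mathbb E_{\bar\omega}\big\langle\partial F^\vartheta(f^k(\bar\omega),\bar\omega),f^k(\bar\omega)-f(\bar\omega)\big\rangle\ge\Phi(f^k)-\Phi(f)+\mu\|f^k-f\|_*^2 .$$
By (11), $\|d^k\|_*^2\le S^3\Psi^2/\bar c^2$. Since $\Pi$ is nonexpansive, (9) yields
$$\mathbb E\Phi(f^k)-\Phi(f)\le\mu(k-1)\mathbb E\|f^k-f\|_*^2-\mu k\,\mathbb E\|f^{k+1}-f\|_*^2+\frac{S^3\Psi^2}{4\mu\bar c^2k}. \tag{12}$$

Choose $f_t=\mathbb E[c_t^\pi\mid\bar\omega_{0:t}]$, whose entries have norm at most $\bar c$. By causality and independence, it equals $\mathbb E[c_t^\pi\mid\bar\omega]$. Jensen's inequality and (10) give $\Phi(f)\le\mathbb EC(c^\pi,\omega)+S\Psi/T$. Sum (12), apply (10) once more, and average over $U$:
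$$\sum_k\mathbb EF(f^k(\bar\omega^k),\omega^k)\le T\,\mathbb EC(c^\pi,\omega)+2S\Psi+\frac{S^3\Psi^2}{4\mu\bar c^2}\log(eT). \tag{13}$$

**Step 3: the proposals track the ideal expert.** Fix $t$. All targets and predictions have norm at most $Y$, and $v\mapsto\exp(-\|y-v\|^2/(8Y^2))$ is concave where $\|y-v\|\le2Y$. Hence round $k$ multiplies the total unnormalized weight by at most $\exp(-\|y_t^k-v_t^k\|^2/(8Y^2))$. The regret to expert $\vartheta$ is therefore at most $8Y^2\log|\mathcal N|$.

Before rounding, that expert's residuals differ from the $\omega_s^k$ by at most $\alpha D$. So it coincides with the ideal expert unless some coordinate of some $\omega_s^k+U$ lies within $\alpha D$ of $\eta\mathbb Z$. As $U$ is independent of the $\omega^k$, this event has probability at most $2nMT\alpha D/\eta\le1/T$. On it, the regret to the ideal expert is at most $4Y^2T$.

The expected regret to the ideal expert is thus at most $8Y^2\log|\mathcal N|+4Y^2$. Insert this bound and (13) into Theorem 3.2, with comparator plans $f^k(\bar\omega^k)$. ∎

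### 7.3 Proofs for the Undiscounted Setting

*Proof of Theorem 3.3.* Safety follows from Proposition 2.6 and Assumption 2.3. The policy of round $k$ is independent of $\omega^k$, so the first $M$ steps of $\hat\pi$ have expected cost $\bar C_T$.

The Lyapunov equation gives $A_{K_0}^\top P_0A_{K_0}\preceq\varrho P_0$, hence $\|A_{K_0}^N\|^2\le\kappa\varrho^N$. Under $\hat\pi$ we have $x_M=A_{K_0}^Nx_N$ with $\|x_N\|\le D$. The plan $c^\pi$ follows $\pi$ for $N$ steps and $K_0$ afterwards. Therefore
$$\mathbb EJ(\hat\pi)\le\bar C_T+\|P_0\|\kappa\varrho^ND^2,\qquad \mathbb EC(c^\pi,\omega)\le J(\pi)+\|P_0\|\,\mathbb E\|x_N^\pi\|^2. \tag{14}$$
Lemma 7.2 now gives (7).

For $K\in\mathcal K_H$, the last term of (7) decays geometrically in $N$. Also $\mathcal B_N(K)=O(N^2)$, $S=2N$ and $Y=O(N^2)$, so $\mathcal E_T(K)=O(N^6\log(1+T)/T)$. The rollout count follows. ∎

*Proof of Theorem 3.4.* Let $\pi$ be safe with finite cost. We first modify it so that its state decays geometrically.

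Without noise, its trajectory is determined by $x_0$ and its random seed. Hence its remaining cost $V_t=\sum_{s\ge t}\ell(z_s)$ is determined at time zero. Let $\pi'$ follow $\pi$ and switch permanently to $K_0$ at the first $t$, if any, with $V_t>x_t^\top P_0x_t$. Then $\pi'$ is causal and safe, and $J(\pi')\le J(\pi)$.

The remaining cost of $\pi'$ satisfies $V'_t\le x_t^\top P_0x_t$ at all times along its trajectory. It follows that
$$V'_{t+1}\le V'_t-\sigma_{\min}(Q)\|x_t\|^2\le\varrho V'_t,$$
and so $\|x_N^{\pi'}\|^2\le\kappa\varrho^ND^2$.

Apply Lemma 7.3 and (14) to $\pi'$, and take the infimum over $\pi$. The excess over $J^*$ is at most $2\|P_0\|\kappa\varrho^ND^2$ plus the error term of Lemma 7.3. Choose $N$ to make the first term at most $\epsilon/2$. Since $\log(1/\alpha)=O(M\log((1+\|K_0\|)b)+\log(2nMT))$, the second is at most $\epsilon/2$ for $T=\tilde O(1/\epsilon)$. ∎

*Proof of Proposition 3.5.* Take a graph with $d$ vertices and edge set $E$, and let $h(y)=\frac12\sum_{ij\in E}|y_i-y_j|$. This function is convex, and its maximum $h^*$ on $[-1,1]^d$ is the maximum cut, attained at some $y^*\in\{\pm1\}^d$.

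Use the state $(s,s',y,\zeta)$, the input $(a,a')\in\mathbb R^d\times\mathbb R$, and $x_0=(1,0,0,0)$. Define
$$(s,s',y,\zeta)^+=(0,\ s,\ a,\ (|E|+2)s'-a'),\qquad H(x)=\{\|a\|_\infty\le1,\ |a'|\le1+h(y)\}.$$
The set $\{|s|,|s'|,\|y\|_\infty\le1,\ |\zeta|\le2|E|+3\}$ is invariant, and $K_0=0$ meets the stated conditions. The stage cost is $\zeta^2+\varsigma\|z\|^2$ with $1/\varsigma=4(2d+2+(|E|+2)^2)$. Put $\Delta=|E|+1-h^*\ge1$.

The gain
$$a=y^*s,\qquad a'=s'+\tfrac14\sum_{ij\in E}(y_i^*-y_j^*)(y_i-y_j)$$
is safe and has a nilpotent closed loop. It gives $\zeta_2=\Delta$, $x_3=0$, and cost at most $\Delta^2+\frac14$.

Every safe controller has $\zeta_2\ge\Delta+h^*-h(a_0)$, so it costs at least $\Delta^2+2\mathbb E[h^*-h(a_0)]$. A controller as in the statement therefore has $\mathbb E[h^*-h(a_0)]\le\frac14$. By convexity, we can round $a_0$ one coordinate at a time to a vertex without decreasing $h$. Cut values are integers, so the result is a maximum cut with probability at least $\frac34$. ∎

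### 7.4 Proofs for the Discounted Setting

*Proof of Theorems 4.1 and 4.2.* Safety follows as before. Every safe stage costs between $0$ and $qD^2$. As $M=N$,
$$\mathbb EJ(\hat\pi)\le\bar C_T+\frac{\gamma^NqD^2}{1-\gamma},\qquad \mathbb EC(c^\pi,\omega)\le J(\pi).$$
Lemma 7.2 gives the bound of Theorem 4.1. Since $S\le1/(1-\gamma)$, the constant $Y$ is bounded in $N$, and $\mathcal E_T(K)=O((N^2+N\log(1+T))/T)$. This gives the rollout count. For Theorem 4.2, use Lemma 7.3 and take the infimum over safe $\pi$. ∎

*Proof of Theorem 4.3.* Let $\delta=(90L)^{-1/2}<\frac14$ and $A=\pm\delta$. Take $B=Q=R=1$, $\gamma=\frac12$, $x_0=1$ and $G=|u|-1$. Let the $w_t$ be independent with density $\cos^2(\pi w/2)$ on $[-1,1]$. The assumptions hold with $\mathcal X=[-3,3]$, $D=\sqrt{10}$, $K_0=0$ and $r=b=1$.

Let $P\ge1$ solve the discounted Riccati equation. The gain $K^*=-\gamma PA/(1+\gamma P)$ has sign opposite to $A$ and satisfies $\delta/3\le|K^*|\le\delta$, so it lies in $\mathcal K_H$. Completing squares shows that the excess cost of any safe controller over $K^*$ is
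$$(1+\gamma P)\sum_t\gamma^t\,\mathbb E(u_t-K^*x_t)^2\ \ge\ \frac{\delta^2}9\,\mathbb P(Au_0\ge0).$$

Given the past, the two laws of an observed next state differ by a shift $\tau$ with $|\tau|\le6\delta$. The square root $\psi$ of the noise density satisfies
$$\int(\psi(w)-\psi(w-\tau))^2dw\le\tau^2\int\psi'^2=\frac{\tau^2\pi^2}4 .$$
Each conditional Hellinger affinity is therefore at least $1-45\delta^2$. Integrating out the observations from last to first, the affinity of the two full experiments is at least $(1-45\delta^2)^L\ge\frac12$.

Le Cam's inequality $\int\min(d\mathbb P_+,d\mathbb P_-)\ge\frac12\big(\int\sqrt{d\mathbb P_+d\mathbb P_-}\big)^2$ then gives
$$\mathbb P_+(u_0\ge0)+\mathbb P_-(u_0<0)\ge\tfrac18$$
for the first input $u_0$ of $\hat\pi$. On one of the two systems, the expected excess cost is thus at least $\delta^2/144=1/(12960L)$. ∎
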